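\documentclass[11pt]{article}
\usepackage[hmargin=0.9in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\newcommand{\mm}{\operatorname{minmod}}
\newcommand{\cF}{\mathcal F}
\newcommand{\eb}{\bar e}
\newcommand{\Lb}{\bar\Lambda}
\newcommand{\ee}{\mathrm e}
\newcommand{\dt}{\Delta t}
\newcommand{\inn}{{\rm in}}
\newcommand{\out}{{\rm out}}

\title{Convergence of Order $3/2$ of the Minmod Central-Upwind Scheme for Smooth Solutions of Random Hyperbolic Systems of Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that the minmod central-upwind scheme is more than first-order accurate for nonlinear systems. We consider one-dimensional strictly hyperbolic systems with random initial data, uniform meshes, and limiting in local characteristic variables. For periodic $C^3$ solutions of arbitrary size on a bounded time interval, the semi-discrete scheme converges with order $3/2$ in $L^2$, order $1$ in $H^1$, and order $2$ in $H^{-1}$. For small, exponentially decaying $C^3$ solutions under a dissipative linear boundary feedback, and with a suitable boundary closure, the $L^2$- and $H^1$-bounds hold for all times and decay exponentially. These results remain true for the third-order strong stability preserving Runge-Kutta method if the local speeds are overestimated by a fixed positive amount and the CFL number is below a mesh-independent threshold. An example shows that the order in $H^{-1}$ is exact and that the order in $L^2$ cannot exceed $5/3$.
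\end{abstract}

\section{Introduction}
Boundary feedback stabilization of one-dimensional (1-D) hyperbolic systems is well understood at the continuous level, largely thanks to weighted Lyapunov functions; see, e.g., \cite{CBA,BC}. Discrete Lyapunov functions for the first-order upwind scheme were introduced in \cite{BH} and adapted to random systems by Chu, Herty, and Kurganov \cite{CHK}. Slope limiter schemes for boundary-controlled scalar laws were analyzed in \cite{Dus}, and a high-order computational framework for semilinear systems was proposed in \cite{GNSV}. The experiments in \cite{CHK} indicate that the central-upwind (CU) scheme of \cite{KNP} with the minmod limiter reproduces the controlled solution much more accurately than the upwind scheme. A proof of its convergence was left open there, even for the linearized Saint-Venant system.

The gain in accuracy is hard to justify even without boundaries. The limiter is not differentiable, so the linearization theorem of Strang \cite{Str} does not apply, and the scheme is only first-order consistent at extrema \cite{OC}. For linear advection, $\ell^2$-stability results and error estimates for minmod schemes were proved in \cite{KPT}, and the $L^2$-order $5/8$ was obtained in \cite{PT} for monotone data of low regularity. For smooth solutions of nonlinear systems, the relative entropy method gives the orders $1/4$ and $1/2$ for entropy-stable finite-volume schemes \cite{CMS,JR}, and the order $1$ has recently been reached for semi-discrete schemes without reconstruction \cite{BLY}. Higher orders are known for discretizations without limiters; see, e.g., \cite{Ran}. We are not aware of a published error estimate of order above one for a minmod scheme applied to a nonlinear system.

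This paper provides such estimates. For a 1-D strictly hyperbolic system, a periodic $C^3$ solution, and mesh size $h$, the error $e$ in the cell averages of the semi-discrete, characteristic-wise minmod CU scheme satisfies, in discrete norms,
$$
\|e\|_{H^1}\le Ch,\qquad\|e\|_{L^2}\le Ch^{3/2},\qquad\|e\|_{H^{-1}}\le Ch^2.
$$
We assume no smallness, entropy, genuine nonlinearity, nondegeneracy of extrema, or a priori bound on the numerical solution. For small, exponentially decaying $C^3$ solutions under a dissipative linear feedback, we construct a boundary closure for which the first two estimates hold for all $t\ge0$ with an additional factor $\ee^{-\nu t}$. The fully discrete versions require overestimated local speeds and a small CFL number.

The proof uses a Lyapunov function for the \emph{gradient} of the error. We split the numerical flux into a central part and a limiter part, which is bounded by second differences. The limiter part dissipates the $H^1$-norm of the numerical solution, up to lower-order terms, and this yields the first estimate without comparing the choices made by the limiter on two different functions. That estimate is just strong enough to bound the second differences, and the other two follow. The dissipation property is modeled on the $\ell^2$-stability of jumps found in \cite{KPT} for linear advection. For systems, neighboring cells use different characteristic bases, which destroys the underlying sign structure. Proposition \ref{p1} restores it by a telescoping correction. The bootstrap through an inverse inequality goes back to \cite{Str}, and interpolation with a negative norm is familiar from \cite{NTT}.

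The plan is as follows. \S\ref{s2} describes the systems and boundary conditions. In \S\ref{s3}, we define the scheme and treat the semi-discrete periodic case. \S\ref{s4} extends the result to Runge-Kutta time stepping and to boundary feedback. \S\ref{s5} contains lower bounds and an application to the Saint-Venant system, and \S\ref{s6} lists the remaining questions.

\section{An Overview of the Hyperbolic Systems}\label{s2}
We study
\begin{equation}\label{pde}
U_t+f(U)_x=0,\quad x\in[0,1],\qquad U(0,x,\xi)=U^0(x,\xi),
\end{equation}
where $\xi$ is a random variable and $f$ is smooth on an open set $\Omega\subset\mathbb R^p$. We assume that
$$
F:=f'=R\Lambda L,\qquad L=R^{-1},\qquad\Lambda={\rm diag}(\Lambda_1,\dots,\Lambda_p),\qquad\Lambda_1>\dots>\Lambda_p,
$$
with $R$ and $\Lambda$ smooth on $\Omega$. If $p=1$, we also require $\Lambda_1\ne0$, so that the denominator of the CU flux does not vanish. We denote by $|U(t)|_3$ the supremum over $x$ and $\xi$ of all $(t,x)$-derivatives of $U$ of orders $0$ to $3$. Two settings are considered.

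\paragraph{(P) Periodic boundary conditions.} The solution is $1$-periodic in $x$ and $C^3$ for $0\le t\le T$. It takes values in a compact set $\Omega_0\subset\Omega$, and $\sup_t|U(t)|_3<\infty$.

\paragraph{(F) Feedback boundary conditions.} Here $0\in\Omega$, $L(0)=I$, and $\Lb:=\Lambda(0)$ has $m$ positive and $p-m$ negative entries. For a pair of vectors $w_0,w_1$ given at $x=0$ and $x=1$, we write
$$
w^\inn=\big(w_0^{(1)},\dots,w_0^{(m)},w_1^{(m+1)},\dots,w_1^{(p)}\big)^\top,\qquad
w^\out=\big(w_1^{(1)},\dots,w_1^{(m)},w_0^{(m+1)},\dots,w_0^{(p)}\big)^\top.
$$
The boundary condition is $U^\inn=KU^\out$ with $K\in\mathbb R^{p\times p}$. We assume that, for some $\nu_*>0$ and some weight $W(x)={\rm diag}\big(W_i(0)\ee^{-2\nu_*x/\Lb_i}\big)$ with $W_i(0)>0$,
\begin{equation}\label{diss}
\sum_{i=1}^p|\Lb_i|W_i^\inn(Kw)_i^2<\sum_{i=1}^p|\Lb_i|W_i^\out w_i^2,\qquad\forall w\ne0.
\end{equation}
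Such a weight exists exactly when $\inf_D\|DKD^{-1}\|_2<1$, the infimum being taken over positive diagonal matrices. This is the dissipativity condition of \cite{CBA}. Finally, $U$ is a $C^3$ solution for $t\ge0$ with
\begin{equation}\label{dec}
|U(t)|_3\le\delta\ee^{-\nu t},\qquad0<\nu<\nu_*.
\end{equation}

\begin{rmk}
For linear $f$, \eqref{dec} holds with some $\delta$ for all compatible data bounded in $H^4$, since $\int_0^1(\partial_t^kU)^\top W\partial_t^kU\,{\rm d}x$, $k\le4$, decays at the rate $2\nu_*$. For nonlinear $f$ and small compatible data, it is provided, with some $\nu>0$, by the continuous stability theory; see \cite{CBA} and \cite[Chapter 4]{BC}. Below, \eqref{dec} is a hypothesis.
\end{rmk}

\section{The Discretization Scheme}\label{s3}
Let $h=1/M$ and $x_j=jh$. We suppress $\xi$ and denote by $u_j(t)$ the computed average over the cell $(x_{j-1},x_j)$. We set
$$
v_j=\tfrac12(u_j+u_{j+1}),\qquad g_j=u_{j+1}-u_j,\qquad d_j=g_j-g_{j-1},\qquad R_j=R(u_j),\qquad L_j=L(u_j).
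$$
The exact cell averages are $U_j$, and $V_j,G_j,D_j$ are formed from them in the same way. The reconstructed values at $x_j$ are
\begin{equation}\label{rec}
u_j^-=u_j+\tfrac12s_j,\qquad u_j^+=u_{j+1}-\tfrac12s_{j+1},\qquad s_j=R_j\mm(L_jg_j,L_jg_{j-1}),
\end{equation}
where $\mm(y,z)$ is the median of $0,y,z$, taken in each component. For diagonal $F$ and $R\equiv I$, this is the component-wise reconstruction used in \cite{CHK}. For characteristic-wise limiting in CU schemes, see, e.g., \cite{CCHKL}. The scheme reads
\begin{equation}\label{cu}
hu_j'=-(\cF_j-\cF_{j-1}),\quad u_j(0)=U_j(0),\qquad
\cF_j=\frac{a_j^+f(u_j^-)-a_j^-f(u_j^+)+a_j^+a_j^-(u_j^+-u_j^-)}{a_j^+-a_j^-},
\end{equation}
with the local speeds
\begin{equation}\label{sp}
a_j^+=\max\{\Lambda_1(u_j^-),\Lambda_1(u_j^+),0\}+\varepsilon,\qquad a_j^-=\min\{\Lambda_p(u_j^-),\Lambda_p(u_j^+),0\}-\varepsilon.
\end{equation}
The number $\varepsilon\ge0$ is fixed, and $\varepsilon=0$ gives the flux of \cite{KNP,CHK}.

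We begin with an inequality for the limiter. In it, $y_j$ and $z_{j+1}$ should be thought of as the same jump measured in two different bases.

\begin{prop}\label{p1}
For real sequences $y_j,z_j$, let
\begin{equation}\label{def}
\varphi_j=y_j-\mm(y_j,z_j),\quad\psi_j=z_j-\mm(y_j,z_j),\quad q_j=y_j-z_j,\quad\gamma_j=y_j-z_{j+1}.
\end{equation}
Then $c_j=\mm(y_j,\gamma_j)$ and $\tilde c_j=\mm(z_{j+1},-\gamma_j)$ satisfy $|c_j|,|\tilde c_j|\le|\gamma_j|$ and
\begin{align}
2q_j(\psi_{j+1}-\psi_j)&\ge(\psi_{j+1}-\psi_j)^2+\psi_j^2-\psi_{j+1}^2+c_j^2-c_{j-1}^2-2|\gamma_j||\gamma_j-\gamma_{j-1}|,\label{l1}\\
2q_j(\varphi_j-\varphi_{j-1})&\ge(\varphi_j-\varphi_{j-1})^2+\varphi_j^2-\varphi_{j-1}^2+\tilde c_{j-1}^2-\tilde c_j^2-2|\gamma_{j-1}||\gamma_j-\gamma_{j-1}|.\label{l2}
\end{align}
These inequalities remain valid if $\psi_{j+1}$ in \eqref{l1}, or $\varphi_{j-1}$ in \eqref{l2}, is replaced by zero.
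\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{l3}
\varphi_j(\psi_{j+1}-\psi_j)\ge c_j(c_j-\gamma_j)+c_j(\gamma_{j-1}-c_{j-1}).
\end{equation}
Changing the signs of both sequences if necessary, we may assume $\gamma_j\ge0$, so that $0\le c_j\le\max\{y_j,0\}$. The number $\varphi_j$ lies between $0$ and $y_j$, and $\psi_{j+1}$ lies between $0$ and $z_{j+1}=y_j-\gamma_j$. No other property of $\psi_{j+1}$ will be used.

If $0<y_j<\gamma_j$, then $c_j=y_j$, and hence $\varphi_j\psi_{j+1}\ge c_j(c_j-\gamma_j)$. Otherwise $y_jz_{j+1}\ge0$ and $c_j\in\{0,\gamma_j\}$, and the same inequality holds with a vanishing right-hand side. Next, $c_{j-1}$ lies between $y_{j-1}$ and $\gamma_{j-1}$, so $\gamma_{j-1}-c_{j-1}$ lies between $0$ and $\gamma_{j-1}-y_{j-1}=-z_j$. Therefore,
$$
-\varphi_j\psi_j=\max\{-y_jz_j,0\}\ge c_j\max\{-z_j,0\}\ge c_j(\gamma_{j-1}-c_{j-1}),
$$
which proves \eqref{l3}. Since $q_j=\varphi_j-\psi_j$, we obtain
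$$
q_j(\psi_{j+1}-\psi_j)\ge\psi_j(\psi_j-\psi_{j+1})+c_j(c_j-c_{j-1})-c_j(\gamma_j-\gamma_{j-1}),
$$
and \eqref{l1} follows from $2a(a-b)=(a-b)^2+a^2-b^2$. Reversing the order of the indices and exchanging $y$ with $z$ gives \eqref{l2}.
\end{proof}

From now on, $y_j=L_jg_j$ and $z_j=L_jg_{j-1}$, and \eqref{def} is applied in each component. Thus $q_j=L_jd_j$, $\gamma_j=(L_j-L_{j+1})g_j$, and $|\varphi_j|,|\psi_j|\le|q_j|$. The errors are
$$
e_j=u_j-U_j,\qquad\eb_j=v_j-V_j,\qquad b_j=g_j-G_j=e_{j+1}-e_j.
$$
We write $\|w\|^2=\sum_j|w_j|^2$ for the unweighted norm, $\|w\|_h=h^{1/2}\|w\|$ for the discrete $L^2$-norm, and $(\Delta w)_j=w_j-w_{j-1}$.

The rest of this section concerns (P), but we carry two parameters for later use. In (P), we put $\delta=\theta=1$. In (F), $\delta\le1$ is the number in \eqref{dec} and $\theta=\delta\ee^{-\nu t}$. Constants in $\lesssim$ and $O(\cdot)$ are independent of $h,t,\xi,\delta$, and $h$ is always small. We define
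$$
X^2=\|b\|^2+h^3\theta^2,\qquad Z=\|d\|+(\delta+h)X+h^{3/2}\theta,
$$
and consider grid functions satisfying
\begin{equation}\label{boot}
\|b\|\le\delta h,\qquad\|e\|_\infty\lesssim h^{-1/2}X.
\end{equation}
In (P), the second bound is automatic, because conservation gives $\sum_je_j=0$. Under \eqref{boot}, all numerical states lie within $O(\delta h^{1/2})$ of the range of $U$, and
\begin{equation}\label{bas}
|g_j|\lesssim\delta h,\qquad h\|e\|\lesssim X,\qquad Z\lesssim X,\qquad
\|\gamma\|\lesssim\Big(\sum_j|g_j|^4\Big)^{1/2}\lesssim hX+h^{3/2}\theta.
\end{equation}
The next two propositions apply to any such grid function, with time derivatives evaluated from \eqref{pde} and \eqref{cu}.

\begin{prop}\label{p2}
Assume \eqref{boot}. Then $\cF_j=f(v_j)-N_j$, where
\begin{equation}\label{N}
N_j=\tfrac12R_j\alpha_j\varphi_j+\tfrac12R_{j+1}\beta_{j+1}\psi_{j+1}+O\big(h(|d_j|+|d_{j+1}|)\big).
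\end{equation}
Here $\alpha_j=\alpha(u_j)$ and $\beta_j=\beta(u_j)$, and $\alpha,\beta$ are locally Lipschitz, nonnegative diagonal matrices with $\alpha-\beta=\Lambda$. They are positive definite if $\varepsilon>0$. Moreover, $r_j:=-he_j'$ and $k_j:=hb_j'$ satisfy
\begin{align}
r_j&=F(u_j)(\eb_j-\eb_{j-1})-(N_j-N_{j-1})+O\big(\delta h(|\eb_j|+|\eb_{j-1}|)+h^3\theta\big),\label{r}\\
k_j&=-\tfrac12F(v_j)(b_{j+1}-b_{j-1})+N_{j+1}-2N_j+N_{j-1}+\vartheta_j,\qquad\|\vartheta\|\lesssim hZ.\label{k}
\end{align}
In particular, $\|N\|\lesssim\|d\|$, $\|r\|+\|k\|\lesssim X$, and $|u_j'|\lesssim\delta$.
\end{prop}

\begin{proof}
By \eqref{rec}, $u_j^-=v_j-\frac12R_j\varphi_j$ and $u_j^+=v_j+\frac12R_{j+1}\psi_{j+1}$. Expanding $f$ about $v_j$ in \eqref{cu} gives \eqref{N} with
$$
\alpha=\frac{a^+(\Lambda-a^-I)}{a^+-a^-},\qquad\beta=\frac{-a^-(a^+I-\Lambda)}{a^+-a^-},
$$
where $a^\pm(u)$ are the speeds \eqref{sp} with both states equal to $u$. Indeed, $a^+-a^-$ is bounded away from zero, and all states involved differ by $O(h)$.

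Since $V_j-U(t,x_j)$ is $O(h^2\theta)$ and its differences are $O(h^3\theta)$,
$$
r_j=\Delta\big(f(v)-f(V)-N\big)_j+O(h^3\theta).
$$
Formula \eqref{r} follows by writing $\Delta f(v)$ and $\Delta f(V)$ as integrals of $F$ along segments and using $|\Delta V|\lesssim h\theta$. For $k_j=r_j-r_{j+1}$, we use
$$
f(v_{j+1})-2f(v_j)+f(v_{j-1})=\tfrac12F(v_j)(g_{j+1}-g_{j-1})+Q(v_j,v_{j+1}-v_j)+Q(v_j,v_{j-1}-v_j),
$$
where $Q(v,w)=f(v+w)-f(v)-F(v)w$ satisfies $|\partial_wQ|\lesssim|w|$ and $|\partial_vQ|\lesssim|w|^2$. Subtracting the same identity for $V$ yields \eqref{k} with
$$
|\vartheta_j|\lesssim\delta h(|b_{j-1}|+|b_j|+|b_{j+1}|)+h^2\theta|\eb_j|+h^3\theta.
$$
By \eqref{bas}, $\|\vartheta\|\lesssim\delta hX+h^{5/2}\theta\le hZ$.
\end{proof}

Our Lyapunov function is $\langle b,b\rangle$, where
\begin{equation}\label{ip}
\langle b,k\rangle=\sum_jb_j^\top H_jk_j,\qquad H_j=L(v_j)^\top P(x_j)L(v_j).
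\end{equation}
The matrix $P$ is smooth, diagonal, and positive definite, and $P=I$ in this section. The matrices $A_j=H_jF(v_j)$ are symmetric. The dissipation produced by the limiter is measured by
\begin{equation}\label{Y}
Y^2=\sum_{j=1}^M\Big[(\Delta\varphi)_j^\top\alpha_j(\Delta\varphi)_j+(\Delta\psi)_{j+1}^\top\beta_j(\Delta\psi)_{j+1}\Big].
\end{equation}

\begin{prop}\label{p3}
Assume {\rm(P)} and \eqref{boot}. Then $\langle b,k\rangle\le-cY^2+ChXZ$ with $c>0$.
\end{prop}

\begin{proof}
Summation by parts in \eqref{k} gives
\begin{equation}\label{sbp}
\langle b,k\rangle=\mathcal I+\frac12\sum_jb_j^\top(A_{j+1}-A_j)b_{j+1}+O(hXZ),\qquad
\mathcal I=-\sum_{j=1}^M\big(\Delta(Hb)\big)_j^\top(\Delta N)_j.
\end{equation}
The second term is $O(hX^2)$, which is $O(hXZ)$ because $\delta=1$. In $\mathcal I$, we substitute
$$
\big(\Delta(Hb)\big)_j=H_jd_j-H_jD_j+O(h|b_{j-1}|).
$$
The last term contributes $O(hX\|d\|)$. So does the term $H_jD_j$ after another summation by parts, since $\Delta(HD)=O(h^3\theta)$. Using \eqref{N}, we arrive at
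$$
\mathcal I=-\frac12\sum_{j=1}^Mq_j^\top P(x_j)\big[\alpha_j(\varphi_j-\varphi_{j-1})+\beta_j(\psi_{j+1}-\psi_j)\big]+O(hXZ).
$$
We now apply Proposition \ref{p1} in each component. The weights $P(x_j)\alpha_j$ and $P(x_j)\beta_j$ are nonnegative and change by $O(h)$ from one cell to the next. The telescoping terms therefore sum to $O\big(h(\|d\|^2+\|\gamma\|^2)\big)=O(hXZ)$. Furthermore,
$$
\gamma_j-\gamma_{j-1}=(L_j-L_{j+1})d_j-(L_{j+1}-2L_j+L_{j-1})g_{j-1}=O\big(h(|d_j|+|g_j|^2+|g_{j-1}|^2)\big),
$$
so the last terms of \eqref{l1} and \eqref{l2} contribute at most $C\|\gamma\|\|\Delta\gamma\|\lesssim hXZ$. Hence $\mathcal I\le-cY^2+ChXZ$.
\end{proof}

\begin{thm}\label{t1}
Assume {\rm(P)} and let $\varepsilon\ge0$. There are $h_0,C>0$, depending only on $f,R,\varepsilon,\Omega_0,T$, and $\sup_t|U(t)|_3$, such that for $h\le h_0$ the solution of \eqref{rec}--\eqref{sp} exists on $[0,T]$ and satisfies, for all $t$ and $\xi$,
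\begin{equation}\label{main}
\|\Delta e/h\|_h\le Ch,\qquad\|e\|_h\le Ch^{3/2},\qquad\|e\|_\infty\le Ch^{5/4}.
\end{equation}
The error is of second order in the discrete $H^{-1}$-norm, namely,
\begin{equation}\label{weak}
e=\Delta E/h\quad\mbox{for a periodic grid function $E$ with}\quad\|E\|_h\le Ch^2.
\end{equation}
Moreover, for every smooth function $\Phi(x,u)$ that is $1$-periodic in $x$,
\begin{equation}\label{fun}
\Big|h\sum_{j=1}^M\Phi(x_{j-1/2},u_j)-\int_0^1\Phi(x,U)\,{\rm d}x\Big|\le C_\Phi h^2.
\end{equation}
\end{thm}

\begin{proof}
The right-hand side of the scheme is locally Lipschitz, and $b(0)=0$. As long as $\|b\|\le h$, Proposition \ref{p3} and $|H_j'|\lesssim1$ give
$$
\frac{\rm d}{{\rm d}t}\langle b,b\rangle\le C\big(\langle b,b\rangle+h^3\big).
$$
By Gronwall's inequality, $\|b\|\le Ch^{3/2}$, which is less than $h/2$ for small $h$. By continuation, the solution exists on $[0,T]$, and there
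\begin{equation}\label{first}
X\lesssim h^{3/2},\qquad\|e\|_\infty\lesssim h,\qquad\|N\|_h\lesssim h^2.
\end{equation}

Next, define $E_j'=f(U(t,x_j))-\cF_j$ and $E_j(0)=0$. Then $e=\Delta E/h$ and $\eb_j=(E_{j+1}-E_{j-1})/(2h)$. Since $\cF_j=f(V_j+\eb_j)-N_j$, \eqref{first} implies
\begin{equation}\label{E}
f(U(t,x_j))-\cF_j=-F(V_j)\frac{E_{j+1}-E_{j-1}}{2h}+\tilde\vartheta_j,\qquad\|\tilde\vartheta\|_h\lesssim h^2.
\end{equation}
Let $\mathcal V=h\sum_j|L(V_j)E_j|^2$. The matrices $(L^\top LF)(V_j)$ are symmetric and have $O(h)$ differences, so summation by parts gives $\mathcal V'\le C(\mathcal V+h^4)$. This proves \eqref{weak}. Consequently,
\begin{equation}\label{int}
\|e\|_h^2=-\sum_jE_j^\top b_j\lesssim h\|E\|_h\lesssim h^3,\qquad
\|e\|_\infty^2\lesssim\|e\|_h^2+\|e\|\|b\|\lesssim h^{5/2}.
\end{equation}
Finally, \eqref{fun} holds with $U_j$ in place of $u_j$ by Taylor's formula. The two sums differ by $\sum_j\Phi_u(x_{j-1/2},U_j)(\Delta E)_j+O(\|e\|_h^2)$, which is $O(\|E\|_h+h^3)$ after summation by parts.
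\end{proof}

\begin{rmk}
The constants here and below do not depend on $\xi$. The estimates can thus be integrated against any probability density, or any quadrature rule with nonnegative weights of total mass one. In particular, the means and variances of the functionals in \eqref{fun} converge with order two. The error of the quadrature in $\xi$ itself is a separate matter.
\end{rmk}

\section{Extensions of Theorem \ref{t1}}\label{s4}

\subsection{Extension of Theorem \ref{t1} to the Fully Discrete Scheme}
We write the scheme as $u'=\mathcal S(u)$ and apply the three-stage strong stability preserving Runge-Kutta (SSP-RK3) method \cite{SO}:
\begin{equation}\label{rk}
\begin{aligned}
&u^{[1]}=u^n,\qquad u^{[2]}=u^n+\dt\,\mathcal S(u^{[1]}),\qquad u^{[3]}=u^n+\tfrac{\dt}4\big(\mathcal S(u^{[1]})+\mathcal S(u^{[2]})\big),\\
&u^{n+1}=u^n+\dt\sum_{i=1}^3\omega_i\mathcal S(u^{[i]}),\qquad(\omega_1,\omega_2,\omega_3)=\big(\tfrac16,\tfrac16,\tfrac23\big).
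\end{aligned}
\end{equation}
Let $t^n=n\dt$ and $\mu=\dt/h$.

\begin{thm}\label{t2}
Assume {\rm(P)} and let $\varepsilon>0$. There is $\mu_0>0$, independent of $h$ and $\xi$, such that for $\mu\le\mu_0$ and small $h$, the solution of \eqref{rk} satisfies \eqref{main}--\eqref{fun} at all times $t^n\le T$.
\end{thm}

\begin{proof}
Assume inductively that $\|b^n\|\le\delta h^{5/4}$. We compare the stages with the exact cell averages at $t^n$, $t^n+\dt$, and $t^n+\dt/2$, and define $k^{[i]}$ by
$$
b^{[2]}=b^n+\mu k^{[1]},\qquad b^{[3]}=b^n+\tfrac\mu4(k^{[1]}+k^{[2]}),\qquad b^{n+1}=b^n+\mu\sum_i\omega_ik^{[i]}.
$$
Since $G_j''=O(h\theta)$, each $k^{[i]}_j$ differs by $O(h^3\theta)$ from the expression \eqref{k} at stage $i$. This difference can be included in $\vartheta$. It follows stage by stage that $\|k^{[i]}\|\lesssim X$, that \eqref{boot} holds, and that the stage values of $X$ are comparable with its value at $t^n$. The states change by $O(\mu\delta h)$ during the step. We may therefore freeze $H_j$ and $F(v_j)$ at $t^n$ without affecting \eqref{k} or Proposition \ref{p3}.

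Put $\bar k=\frac12(k^{[1]}+k^{[2]})$, $\chi=k^{[2]}-k^{[1]}$, and $\zeta=k^{[3]}-\bar k$. Expanding the square gives the classical Runge-Kutta energy identity (cf. \cite{BB}) in the form
\begin{equation}\label{en}
\langle b^{n+1},b^{n+1}\rangle-\langle b^n,b^n\rangle=2\mu\sum_i\omega_i\langle b^{[i]},k^{[i]}\rangle
+\mu^2\Big(\tfrac1{12}\langle\chi,\chi\rangle+\tfrac23\langle\bar k,\zeta\rangle+\tfrac49\langle\zeta,\zeta\rangle\Big).
\end{equation}
We claim that the last bracket is $O(S^2)$, where $S^2=\sum_i(Y^{[i]})^2+hX^2$. Since $\varepsilon>0$, we have $\|\Delta\varphi\|+\|\Delta\psi\|\lesssim S$ at each stage. By \eqref{N} and $d_j=R_j(\varphi_j-\psi_j)$, also $\|\Delta N\|+\|\Delta^2b\|\lesssim S$, and then \eqref{k} gives $\|\Delta k^{[i]}\|\lesssim S$. Now
$$
b^{[2]}-b^{[1]}=\mu k^{[1]},\qquad b^{[3]}-\tfrac12(b^{[1]}+b^{[2]})=\tfrac\mu4\chi.
$$
Inserting the first relation into \eqref{k} shows that $\|\chi\|\lesssim S$. The second shows that $\zeta=\Delta w+\vartheta$ with $\|w\|\lesssim S$ and $\|\vartheta\|\lesssim hX$. Hence $\|\zeta\|\lesssim S$ and
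$$
|\langle\bar k,\zeta\rangle|\lesssim\big(\|\Delta\bar k\|+h\|\bar k\|\big)S+hX^2\lesssim S^2,
$$
as claimed.

For small $\mu_0$, the terms $C\mu^2(Y^{[i]})^2$ in \eqref{en} are absorbed by the dissipation in Proposition \ref{p3}. Updating $H$ to the time $t^{n+1}$ costs a factor $1+C\delta\dt$. Thus $\langle b,b\rangle$ grows by at most $C\dt(\langle b,b\rangle+h^3)$ per step. The discrete Gronwall inequality gives $\|b^{n+1}\|\le Ch^{3/2}$, which closes the induction and proves \eqref{first} at all stages.

For \eqref{weak}, let $E^0=0$ and
$$
E_j^{n+1}=E_j^n+\int_{t^n}^{t^{n+1}}f(U(t,x_j))\,{\rm d}t-\dt\sum_i\omega_i\cF_j^{[i]},
$$
so that $e^n=\Delta E^n/h$. We have $\|e^{[i]}-e^n\|_h\lesssim h^{1/2}X\lesssim h^2$, and the $\omega_i$ are the weights of Simpson's rule. Therefore $(E^{n+1}-E^n)/\dt$ has the form of the right-hand side of \eqref{E} at $t^n$, and
$$
\mathcal V^{n+1}-\mathcal V^n\le C\dt(\mathcal V^n+h^4)+C\dt^2\|e^n\|_h^2.
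$$
By the first inequality in \eqref{int}, $\dt\|e^n\|_h^2\lesssim h^2\|E^n\|_h\lesssim\mathcal V^n+h^4$. This yields \eqref{weak}, and the remaining estimates follow as before.
\end{proof}

\subsection{Extension of Theorem \ref{t1} to Feedback Boundary Conditions}
In the setting (F), we treat the boundary point values $v_0$ and $v_M$ as additional unknowns, initialized exactly. We set
\begin{equation}\label{bc}
\begin{aligned}
&u_0=2v_0-u_1,\qquad u_{M+1}=2v_M-u_M,\qquad u_0^-=v_0,\qquad u_M^+=v_M,\\
&h\frac{\rm d}{{\rm d}t}v^\out=-\big(F(v)g\big)^\out,\qquad v^\inn=Kv^\out,
\end{aligned}
\end{equation}
and use \eqref{rec}--\eqref{sp} in the cells $j=1,\dots,M$. As in \cite{CHK}, the limiter in the boundary cells acts on half-cell differences. The update of $v^\out$ is different: in \cite{CHK}, it is obtained by tracing characteristics through the reconstruction. In the fully discrete scheme, $v^\out$ is also advanced by \eqref{rk}.

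We extend $U$ across $x=0$ and $x=1$ with a comparable $C^3$-bound, which defines $U_0$ and $U_{M+1}$. Then
\begin{equation}\label{ebc}
\eb^{\,\inn}=K\eb^{\,\out}+O(h^2\theta),\qquad|\eb^{\,\inn}-\eb^{\,\out}|\le\sum_{j=0}^M|b_j|.
\end{equation}
Since $W_i^\inn>W_i^\out$, \eqref{diss} shows that $I-K$ is invertible. The second bound in \eqref{boot} is therefore automatic again.

We put $\varphi_0=\psi_{M+1}=d_0=d_{M+1}=0$. The proof of Proposition \ref{p2} gives \eqref{N} for $0\le j\le M$, \eqref{r} for $1\le j\le M$, and \eqref{k} for $1\le j<M$. We also put $y_0=z_1$ and $z_{M+1}=y_M$, so that $\gamma_0=\gamma_M=0$. In \eqref{ip}, we take $P=\Lb^2W$ and sum over $0\le j\le M$, with the two end terms halved. Finally, with $B=|b_0|+|b_M|$, we add to $Y^2$ in \eqref{Y} the boundary dissipation
$$
B^2+\varphi_M^\top\alpha_M\varphi_M+\psi_1^\top\beta_1\psi_1.
$$

\begin{prop}\label{p4}
Assume {\rm(F)} and \eqref{boot}. For small $\delta$ and $h$,
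$$
\langle b,k\rangle\le-\nu_*h\langle b,b\rangle-cY^2+ChXZ.
$$
\end{prop}

\begin{proof}
Define the boundary pair $r_0=-h\eb_0'$, $r_{M+1}=-h\eb_M'$. Then $\frac12k_0=r_0-r_1$ and $\frac12k_M=r_M-r_{M+1}$. At both ends, $hV'=hU_t+O(h^3\theta)=-F(V)G+O(h^3\theta)$. Hence, with $w=\Lb b^\out$ and $\Theta=\delta B+h^{1/2}Z$, \eqref{bc} and \eqref{r} give
\begin{equation}\label{rb}
\begin{aligned}
r^\out&=w+O(\Theta),&r_1&=\tfrac12F(v_0)(b_0+b_1)-(\Delta N)_1+O(\Theta),\\
r^\inn&=Kw+O(\Theta),\qquad&r_M&=\tfrac12F(v_M)(b_{M-1}+b_M)-(\Delta N)_M+O(\Theta).
\end{aligned}
\end{equation}
Thus \eqref{sbp} holds with its middle sum taken over $0\le j<M$ and with the additional terms
$$
\mathcal B=b_0^\top H_0r_0-\tfrac12b_0^\top A_0b_0-b_M^\top H_Mr_{M+1}+\tfrac12b_M^\top A_Mb_M+O(B\Theta).
$$
At both ends, $H=\Lb^2W+O(\delta)$ and $A=\Lb^3W+O(\delta)$. Completing squares, we find
$$
\mathcal B=-\frac12\sum_{i=1}^p|\Lb_i|\Big[W_i^\out w_i^2-W_i^\inn(Kw)_i^2+W_i^\inn\big(\Lb_ib_i^\inn-(Kw)_i\big)^2\Big]+O(B\Theta).
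$$
By \eqref{diss}, the sum is a positive definite form in $(b_0,b_M)$. For small $\delta$, it follows that $\mathcal B\le-cB^2+ChXZ$.

Next, $A_{j+1}-A_j=-2\nu_*hH_j+O((\delta+h)h)$ and $\|\Delta b\|\lesssim Z$. The middle term of \eqref{sbp} therefore equals $-\nu_*h\langle b,b\rangle+O(hXZ+hB^2)$.

The estimate of $\mathcal I$ in Proposition \ref{p3} acquires three kinds of end terms. First, the telescoping sums leave
$$
-\tfrac14\varphi_M^\top P(x_M)\alpha_M\varphi_M-\tfrac14\psi_1^\top P(x_1)\beta_1\psi_1,
$$
since $c_j=\tilde c_j=0$ for $j=0,M$. Second, the summation by parts of the term $H_jD_j$ leaves $O\big(h^2\theta(|N_0|+|N_M|)\big)=O\big(h^2\theta(Y+hX)\big)$. By Young's inequality, this is at most an arbitrarily small multiple of $Y^2$ plus $ChXZ$. Third, for $j=1,M$, the last terms of \eqref{l1} and \eqref{l2} are $O(\|g\|_\infty^4)=O(h^2X^2+h^4\theta^2)=O(hXZ)$. Adding these estimates completes the proof.
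\end{proof}

To retain the decay rate, we have to show that the term $\|d\|$ in $Z$ is negligible. When $\varepsilon=0$, the dissipation may control only one of $\Delta\varphi$ and $\Delta\psi$, so we use the nonlinearity of the limiter once more.

\begin{prop}\label{p5}
Under the assumptions of Proposition \ref{p4}, for every $\eta>0$,
$$
\|d\|\le\eta X+C_\eta\big(Y+hX+h^{3/2}\theta\big).
$$
\end{prop}

\begin{proof}
We fix a component with $\Lb_i>0$ and omit its index. The case $\Lb_i<0$ is symmetric. Since $\alpha\ge\Lambda_i\ge c$, we have $\|\Delta\varphi\|\lesssim Y$. Let $J=\{j_1,\dots,j_2\}\subset\{1,\dots,M\}$ have at most $n$ elements, and let $\sigma_J=\sum_{j\in J}(|(\Delta\varphi)_j|+|\gamma_j|)$. We claim that
\begin{equation}\label{win}
\sum_{j\in J}|q_j|\le\Big|\sum_{j\in J}q_j\Big|+C_n\sigma_J.
\end{equation}
The number $\varphi_j$ lies between $0$ and $q_j$. If $\varphi$ has a constant strict sign on $J$, then so does $q$, and \eqref{win} is trivial. Otherwise $|\varphi_j|\le\sigma_J$ on $J$, and by a change of sign we may assume $z_{j_1}\ge0$. Now $y_j=\mm(y_j,z_j)+\varphi_j$ is within $\sigma_J$ of the segment between $0$ and $z_j$, and $z_{j+1}=y_j-\gamma_j$. By induction, $z_j\ge-2n\sigma_J$ on $J$. Hence $q_j\le\max\{-z_j,0\}+\sigma_J\le(2n+1)\sigma_J$, which implies \eqref{win}.

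The sum on the right-hand side of \eqref{win} telescopes:
$$
\Big|\sum_{j\in J}q_j\Big|\le|y_{j_2}-z_{j_1}|+\sigma_J\le C\big(|b_{j_2}|+|b_{j_1-1}|+nh^2\theta\big)+\sigma_J.
$$
We square \eqref{win} and sum over all nonempty intersections $J$ of $\{1,\dots,M\}$ with blocks of $n$ consecutive integers. Each $q_j$ occurs $n$ times. Each interior $b_j$ occurs at most twice, and $b_0,b_M$ occur at most $n$ times. Thus
$$
n\|q\|^2\le C\|b\|^2+C_n\big(Y^2+\|\gamma\|^2+h^3\theta^2\big)
$$
with $C$ independent of $n$. It remains to use \eqref{bas} and take $n$ large.
\end{proof}

The continuous and discrete Lyapunov functions of the control problem are
$$
\mathcal L=\int_0^1U^\top WU\,{\rm d}x,\qquad\mathcal L_h=h\sum_{j=1}^Mu_j^\top W(x_{j-1/2})u_j.
$$

\begin{thm}\label{t3}
Assume {\rm(F)}. Consider either the semi-discrete scheme with $\varepsilon\ge0$ or the SSP-RK3 scheme with $\varepsilon>0$, in both cases with the closure \eqref{bc}. There are $\delta_0,h_0,\mu_0,C>0$, depending only on $f,R,K,W,\nu,\varepsilon$, with the following property. If $\delta\le\delta_0$, $h\le h_0$, and, in the fully discrete case, $\mu\le\mu_0$, then the numerical solution exists for all times and satisfies, for all $\xi$ and all $t\ge0$ (respectively, all $t=t^n$),
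\begin{equation}\label{mainF}
\|\Delta e/h\|_h\le C\delta h\,\ee^{-\nu t},\qquad\|e\|_h\le C\delta h^{3/2}\ee^{-\nu t},\qquad
|\mathcal L_h-\mathcal L|\le C\delta^2h^{3/2}\ee^{-2\nu t}.
\end{equation}
If $f$ is linear and $R\equiv I$, no restriction on $\delta$ is needed.
\end{thm}

\begin{proof}
Fix $\nu<\nu_2<\nu_1<\nu_*$. We insert Proposition \ref{p5} into Proposition \ref{p4} and apply Young's inequality, choosing first $\eta$ and then $\delta_0,h_0$ small. This gives
\begin{equation}\label{lyap}
\langle b,k\rangle\le-\nu_1h\langle b,b\rangle-cY^2+Ch^4\theta^2.
\end{equation}
Since $|H_j'|\lesssim\delta$, the semi-discrete solution satisfies
$$
\frac{\rm d}{{\rm d}t}\langle b,b\rangle\le-2\nu_2\langle b,b\rangle+Ch^3\theta^2
$$
as long as $\|b\|\le\delta h$. Initially $\|b\|\lesssim\delta h^2$. Hence $X\lesssim h^{3/2}\theta$, and continuation extends this bound to all $t\ge0$.

For SSP-RK3, we follow the proof of Theorem \ref{t2}. Freezing the coefficients and including the time truncation errors changes $\langle b,k\rangle$ by $O(hXZ)$, so \eqref{lyap} holds at each stage. Since $\varepsilon>0$, the quantity $Y$ controls $b_0,b_M,\varphi_1,\psi_1,\varphi_M,\psi_M$, as well as $\Delta\varphi$ and $\Delta\psi$. Together with \eqref{rb}, this shows that $b_j^{[i]}$, $N_j^{[i]}$, and $k_j^{[i]}$ are $O(S)$ within any fixed number of cells from the boundary. The boundary therefore adds only $O(S^2)$ to the last bracket of \eqref{en}. Since $\|b^{[i]}-b^n\|\lesssim\mu X$, one step changes $\langle b,b\rangle$ to at most
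$$
\big(1-(2\nu_1-C\mu-C\delta)\dt\big)\langle b,b\rangle+C\dt\,h^3\theta^2.
$$
For small $\mu_0$ and $\delta_0$, induction again gives $X\lesssim h^{3/2}\theta$. This proves the first estimate in \eqref{mainF}.

For the second one, let $\hat H_j=L_j^\top W(x_j)L_j$, $\hat A_j=\hat H_jF(u_j)$, and $\mathcal E=\sum_{j=1}^Me_j^\top\hat H_je_j$. We repeatedly use $h\|e\|\lesssim X$. Since $\hat A_j$ is symmetric and $e_j=\frac12(\eb_j+\eb_{j-1})-\frac14(\Delta b)_j$,
$$
\begin{aligned}
\sum_{j=1}^Me_j^\top\hat A_j(\eb_j-\eb_{j-1})
&=\tfrac12\eb_M^\top\hat A_M\eb_M-\tfrac12\eb_0^\top\hat A_1\eb_0-\frac12\sum_{j=1}^{M-1}\eb_j^\top(\hat A_{j+1}-\hat A_j)\eb_j+O(X^2)\\
&\ge c\big(|\eb_0|^2+|\eb_M|^2\big)+\big(\nu_*-C(\delta+h)\big)h\mathcal E-CX^2,
\end{aligned}
$$
where we have used \eqref{diss} and \eqref{ebc}. Summation by parts also gives
$$
\Big|\sum_{j=1}^Me_j^\top\hat H_j(\Delta N)_j\Big|\lesssim X^2+\big(|\eb_0|+|\eb_M|\big)X.
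$$
The remainder in \eqref{r} contributes $O(\delta h\mathcal E+X^2)$. Therefore,
\begin{equation}\label{L2}
-\sum_{j=1}^Me_j^\top\hat H_jr_j\le-\nu_1h\mathcal E+CX^2.
\end{equation}
In the semi-discrete case, it follows that $\mathcal E'\le-2\nu_2\mathcal E+Ch^2\theta^2$. In the fully discrete case,
$$
e_j^{n+1}=e_j^n-\mu\sum_i\omega_ir_j^{[i]}+O(\mu h^3\theta),\qquad\|r^{[i]}\|+\|e^{[i]}-e^n\|\lesssim X.
$$
Expanding $\mathcal E^{n+1}$ and applying \eqref{L2} at each stage gives $\mathcal E^{n+1}\le(1-2\nu_2\dt)\mathcal E^n+C\dt\,h^2\theta^2$. As $\mathcal E(0)=0$, in both cases $\|e\|_h^2\lesssim h\mathcal E\lesssim h^3\theta^2$.

The third estimate follows from $|\mathcal L_h-\mathcal L|\lesssim\theta\|e\|_h+\|e\|_h^2+h^2\theta^2$. If $f$ is linear and $R\equiv I$, the scheme is positively homogeneous, so $\delta$ can be scaled to $\delta_0$.
\end{proof}

\section{Examples}\label{s5}

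\subsection{Lower Bounds for the Linear Advection Equation}
We first show that an estimate of order two in $L^2$ is impossible.

\begin{prop}\label{p6}
Let $f(u)=u$, $U=\cos2\pi(x-t)$, $\varepsilon=0$, and $T>0$. For small $h$, the periodic semi-discrete scheme satisfies $\max_{t\le T}\|e\|_h\ge ch^{5/3}$. Moreover, $\|E\|_h\ge ch^2$ for every periodic $E$ with $e(T)=\Delta E/h$.
\end{prop}

\begin{proof}
Here $\cF_j=u_j+\frac12s_j=v_j-\frac12\varphi_j$. Both $s_j$ and $s_{j-1}$ lie between $0$ and $g_{j-1}$, so $hu_j'=-C_jg_{j-1}$ with $C_j\in[\frac12,\frac32]$. A short forward Euler step thus replaces $g_j$ by a nonnegative combination of $g_j$ and $g_{j-1}$, which creates no new cyclic sign changes. Letting the step tend to zero, we see that $g(t)$ has at most two such changes.

Let $\hat x_j\in[-\frac12,\frac12)$ equal $x_j-t$ modulo one, and let $\kappa h^{2/3}\le\ell\le\ell_0$, where $\kappa$ is large and $\ell_0\le\frac1{16}$ is small. Each of the four intervals $\pm[\frac\ell8,\frac\ell4]$ and $\pm[\frac18,\frac14]$ contains a point $\hat x_j$ with $g_jG_j>0$. Otherwise $\|b\|^2\ge ch\ell^3\ge c\kappa^3h^3$, contradicting Theorem \ref{t1}. The count of sign changes then forces $g_j\ge0$ for $\hat x_j\in[-\frac18,-\frac\ell4]$ and $g_j\le0$ for $\hat x_j\in[\frac\ell4,\frac18]$.

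Take a smooth even cutoff $\zeta$ that equals $1$ on $[0,\frac12]$, is nonincreasing on $[\frac12,1]$, and vanishes beyond $1$. Let $\zeta_j$ be the cell averages of the periodic extension of $\zeta((x-t)/\ell)$, and let $\mathcal J=h\sum_je_j\zeta_j$. Then
$$
\mathcal J'=\sum_j(\zeta_{j+1}-\zeta_j)\Big(V_j-U(t,x_j)-\tfrac12\varphi_j\Big)+\sum_je_j\Big(\tfrac12(\zeta_{j+1}-\zeta_{j-1})+h\zeta_j'\Big).
$$
The last bracket is $O(h^3\ell^{-3})$ and is supported on $O(\ell/h)$ cells, so the last sum is $O(h^2\ell^{-5/2}\|e\|_h)$. The term $V_j-U(t,x_j)$ contributes $O(h^2\ell)$ after summation by parts. Where the cutoff increases, $\varphi_j\ge0$. Where it decreases, $\varphi_j=\min\{d_j,0\}\le D_j+(\Delta b)_j$ and $D_j\le-30h^2$. Hence, summing by parts once more,
$$
-\frac12\sum_j(\zeta_{j+1}-\zeta_j)\varphi_j\le-15h^2+C(h/\ell)^{3/2}\|b\|\le-15h^2+C\kappa^{-3/2}h^2.
$$
For suitable $\kappa$ and $\ell_0$, we conclude that
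$$
\mathcal J'\le-10h^2+Ch^2\ell^{-5/2}\|e\|_h,\qquad\mathcal J(0)=0.
$$
With $\ell=\kappa h^{2/3}$, this and $|\mathcal J|\lesssim\ell^{1/2}\|e\|_h$ give $h^2\lesssim h^{1/3}\max_t\|e\|_h$. With $\ell=\ell_0$, Theorem \ref{t1} gives $\mathcal J(T)\le-5Th^2$, while $|\mathcal J(T)|\lesssim\|E\|_h$.
\end{proof}

\subsection{Boundary Stabilization of the Saint-Venant System}
The Saint-Venant system is strictly hyperbolic for positive depth. Theorems \ref{t1} and \ref{t2} thus apply to all of its periodic $C^3$ solutions without dry states, including transcritical ones.

For the control problem, consider the steady state of \cite{CHK}, with depth $4$ and velocity $5/2$, and take the gravitational constant to be $10$. Then $\Lb_{1,2}=5/2\pm\sqrt{40}$, and an affine change of the conserved variables brings the system to the form required in (F). For the diagonal feedback $K=0.8I$, a weight satisfying \eqref{diss} exists if and only if
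$$
2\nu_*<2|\Lb_2|\ln(1/0.8)\approx1.707.
$$
For the reflecting feedback $K_{12}=K_{21}=0.6$, $K_{11}=K_{22}=0$, the condition is
$$
2\nu_*<\frac{2\ln(1/0.36)}{\Lb_1^{-1}+|\Lb_2|^{-1}}\approx5.45.
$$
These numbers are close to the finest-mesh rates $1.718$ and $5.460$ reported in \cite[Examples 7 and 5]{CHK}. For the linearized system and compatible $H^4$ data, Theorem \ref{t3} shows that the error in the Lyapunov function is $O(h^{3/2}\ee^{-2\nu t})$ for every $2\nu$ below these values. For the nonlinear conservative system, the same bound holds for the solutions satisfying \eqref{dec} with small $\delta$.

\section{Conclusion}\label{s6}
We have shown that the semi-discrete, characteristic-wise minmod CU scheme converges to periodic $C^3$ solutions of 1-D strictly hyperbolic systems with order $3/2$ in $L^2$, and with its design order two in $H^{-1}$. For small, exponentially decaying solutions under a dissipative linear feedback, and with the closure \eqref{bc}, the $L^2$-estimate holds for all times and decays exponentially. All constants are uniform in the random variable.

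Several questions are not settled here. The best general exponent in $L^2$ lies between $3/2$ and $5/3$, and we do not claim that the maximum-norm exponent in \eqref{main} is optimal. The fully discrete results require $\varepsilon>0$ and a CFL threshold that we have not computed, so they do not cover the choice of $\varepsilon=0$ and a CFL number near $1/2$ made in \cite{CHK}. Component-wise limiting for nondiagonal systems and nonconservative systems also remain to be studied.

\begin{thebibliography}{99}\small
\bibitem{BH} {\sc M. K. Banda and M. Herty}, {\em Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws}, Math. Control Relat. Fields, 3 (2013), pp. 121--142.
\bibitem{BC} {\sc G. Bastin and J.-M. Coron}, {\em Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.
\bibitem{BLY} {\sc A. Brunk, M. Luk\'a\v cov\'a-Medvi\v dov\'a, and C. Yu}, {\em Optimal-order error estimates for finite volume schemes for hyperbolic systems of conservation laws}, arXiv:2612.20360, 2026.
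\bibitem{BB} {\sc K. Burrage and J. C. Butcher}, {\em Stability criteria for implicit Runge-Kutta methods}, SIAM J. Numer. Anal., 16 (1979), pp. 46--57.
\bibitem{CMS} {\sc C. Canc\`es, H. Mathis, and N. Seguin}, {\em Error estimate for time-explicit finite volume approximation of strong solutions to systems of conservation laws}, SIAM J. Numer. Anal., 54 (2016), pp. 1263--1287.
\bibitem{CCHKL} {\sc A. Chertock, S. Chu, M. Herty, A. Kurganov, and M. Luk\'a\v cov\'a-Medvi\v dov\'a}, {\em Local characteristic decomposition based central-upwind scheme}, J. Comput. Phys., 473 (2023), 111718.
\bibitem{CHK} {\sc S. Chu, M. Herty, and A. Kurganov}, {\em Numerical analysis of stabilization for random hyperbolic systems of conservation laws}, arXiv preprint, 2025.
\bibitem{CBA} {\sc J.-M. Coron, G. Bastin, and B. d'Andr\'ea-Novel}, {\em Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems}, SIAM J. Control Optim., 47 (2008), pp. 1460--1498.
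\bibitem{Dus} {\sc M. Dus}, {\em Exponential stability of a general slope limiter scheme for scalar conservation laws subject to a dissipative boundary condition}, Math. Control Signals Systems, 34 (2022), pp. 37--65.
\bibitem{GNSV} {\sc S. Gerster, F. Nagel, A. Sikstel, and G. Visconti}, {\em Numerical boundary control for semilinear hyperbolic systems}, arXiv:2203.14747, 2022.
\bibitem{JR} {\sc V. Jovanovi\'c and C. Rohde}, {\em Error estimates for finite volume approximations of classical solutions for nonlinear systems of hyperbolic balance laws}, SIAM J. Numer. Anal., 43 (2006), pp. 2423--2449.
\bibitem{KPT} {\sc S. Konyagin, B. Popov, and O. Trifonov}, {\em On convergence of minmod-type schemes}, SIAM J. Numer. Anal., 42 (2005), pp. 1978--1997.
\bibitem{KNP} {\sc A. Kurganov, S. Noelle, and G. Petrova}, {\em Semidiscrete central-upwind schemes for hyperbolic conservation laws and Hamilton-Jacobi equations}, SIAM J. Sci. Comput., 23 (2001), pp. 707--740.
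\bibitem{NTT} {\sc H. Nessyahu, E. Tadmor, and T. Tassa}, {\em The convergence rate of Godunov type schemes}, SIAM J. Numer. Anal., 31 (1994), pp. 1--16.
\bibitem{OC} {\sc S. Osher and S. Chakravarthy}, {\em High resolution schemes and the entropy condition}, SIAM J. Numer. Anal., 21 (1984), pp. 955--984.
\bibitem{PT} {\sc B. Popov and O. Trifonov}, {\em Order of convergence of second order schemes based on the minmod limiter}, Math. Comp., 75 (2006), pp. 1735--1753.
\bibitem{Ran} {\sc H. Ranocha}, {\em Convergence of entropy-conservative summation-by-parts discretizations to smooth solutions of hyperbolic conservation laws}, arXiv:2607.27049, 2026.
\bibitem{SO} {\sc C.-W. Shu and S. Osher}, {\em Efficient implementation of essentially non-oscillatory shock-capturing schemes}, J. Comput. Phys., 77 (1988), pp. 439--471.
\bibitem{Str} {\sc G. Strang}, {\em Accurate partial difference methods. II. Non-linear problems}, Numer. Math., 6 (1964), pp. 37--46.
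\end{thebibliography}
\end{document}
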